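# A SHORT PROOF OF THE POINTWISE CONSISTENCY OF THE NEAREST NEIGHBOR DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $x_1,\ldots,x_n$ are drawn independently from a density $f$ on $\mathbb R^p$. Loftsgaarden and Quesenberry (1965) estimate $f(z)$ by dividing $k/(n+1)$ by the volume of the smallest ball about $z$ that holds $k$ observations. They prove that this estimate converges in probability to $f(z)$ if $f$ is positive and continuous at $z$, and $k=k(n)$ is non-decreasing with $k\to\infty$ and $k/n\to0$. This note derives their theorem from the mean and variance of one count. Neither the positivity of $f(z)$ nor the monotonicity of $k$ is needed.

Earlier proofs follow two routes. The first studies the probability content of the random ball. The original proof obtains a Beta law for this content from the theory of coverages. It then shows that the random radius tends to zero, substitutes that radius into a deterministic limit, and takes a quotient of two limits in probability. Biau, Chazal, Cohen-Steiner, Devroye and Rodríguez (2011) and Biau and Devroye (2015) proceed similarly, representing uniform order statistics by sums of exponential variables.

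The second route compares the random ball with fixed ones. Moore and Yackel (1977) prove a general transfer theorem from kernel estimates to nearest neighbor estimates, which gives the result when combined with a consistency theorem for kernel estimates. Devroye and Wagner (1977) count points in balls of prescribed volume, and obtain strong uniform consistency for uniformly continuous $f$ under the further condition $k/\log n\to\infty$. These two papers are the closest to this note, and the passage to a fixed ball should be credited to this line of work. The same passage is combined with a central limit theorem by Henry, Muñoz and Rodriguez (2011), and with Chernoff bounds by Singh and Póczos (2016). The moment calculation for a fixed window goes back to Fix and Hodges (1951) and Rosenblatt (1956). My descriptions of the proofs in the two 1977 papers and in the two works of Biau and coauthors rest partly on memory.

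The proof in Section 3 uses none of the steps of the first route. It shortens the second by replacing the transfer theorem with an equality of two events, and the kernel theorem with one displayed calculation. Section 4 treats an endpoint of the support. Section 5 shows that the one probabilistic fact used is itself a consequence of the original theorem.

The gain is one of economy, and I claim no new method. The proof is simpler than the published ones known to me, once the results they quote are counted. However, a specialist who stripped the argument of Moore and Yackel down to the uniform kernel would reach essentially this proof, and may regard it as folklore. I have not found a proof strictly simpler than that stripped-down argument.

**2. Preliminaries and notation.** Let $X$ have density $f$, and fix a point $z$ at which $f$ is continuous. Write $S_r$ for the closed Euclidean ball of radius $r$ about $z$, and $A_r=r^pA_1$ for its volume. Every positive number is the volume of exactly one such ball. The ratio $P\{X\in S_r\}/A_r$ is the average of $f$ over $S_r$, so it differs from $f(z)$ by at most $\sup_{x\in S_r}|f(x)-f(z)|$. Hence

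$$P\{X\in S_r\}/A_r\longrightarrow f(z)\qquad\text{as } A_r\to0. \tag{2.1}$$

**3. Consistency of the estimate.** Let $k=k(n)$ be integers such that

$$1\le k\le n,\qquad k\to\infty,\qquad k/n\to0. \tag{3.1}$$

Let $r_k$ be the $k$th smallest of the distances $|x_i-z|$. The estimate is

$$\hat f_n(z)=\frac{k}{(n+1)A_{r_k}}, \tag{3.2}$$

read as $+\infty$ on the null event $r_k=0$.

THEOREM 3.1. *If $x_1,\ldots,x_n$ are independent with density $f$, if $f$ is continuous at $z$, and if (3.1) holds, then $\hat f_n(z)\to f(z)$ in probability.*

*Proof.* Fix $c>0$. Let $S$ be the ball about $z$ of volume $A=k/((n+1)c)$, and let $N$ be the number of observations in $S$. The inequality $\hat f_n(z)\ge c$ says that $A_{r_k}\le A$, that is, that the $k$th nearest observation lies in $S$. Thus

$$\{\hat f_n(z)\ge c\}=\{N/k\ge1\}. \tag{3.3}$$

Now $N$ is a sum of $n$ independent indicators with mean $q=P\{X\in S\}$, and $A\to0$. By (2.1) and (3.1),

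$$E\frac Nk=\frac{nq}{k}=\frac{n}{n+1}\cdot\frac{q}{cA}\longrightarrow\frac{f(z)}{c},\qquad \operatorname{var}\frac Nk\le\frac1k\cdot\frac{nq}{k}\longrightarrow0. \tag{3.4}$$

So $N/k\to f(z)/c$ in probability, by Chebyshev's inequality. By (3.3), $P\{\hat f_n(z)\ge c\}$ tends to $1$ if $0<c<f(z)$ and to $0$ if $c>f(z)$. Since $\hat f_n(z)\ge0$, this is the assertion. ∎

Continuity enters only through (2.1). By Lebesgue's differentiation theorem, (2.1) holds at almost every $z$ for any density, and therefore so does the conclusion. This extension is known; see Biau and Devroye (2015). Independence enters only through the variance of $N$, so pairwise independence suffices. The proof is also unchanged if another norm replaces the Euclidean one.

**4. The estimate at an endpoint.** Loftsgaarden and Quesenberry also consider a density on the line that vanishes to the left of a point $a$. With $x_{(k)}$ the $k$th smallest observation, their estimate is then

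$$\hat f_n(a)=\frac{k}{(n+1)(x_{(k)}-a)}. \tag{4.1}$$

Assume that $f$ is right-continuous at $a$ and that (3.1) holds. In the proof of Theorem 3.1 take $S=[a,a+A]$. Almost surely no observation falls below $a$, so (3.3) holds outside a null event. Right-continuity gives $q/A\to f(a)$, so (3.4) holds too. Therefore $\hat f_n(a)\to f(a)$ in probability.

**5. A converse.** When $f(z)>0$, the only probabilistic fact used in Section 3 is the following law of large numbers, proved there by Chebyshev's inequality.

(L) *If $k$ satisfies (3.1), $N$ is binomial with parameters $(n,q_n)$, and $nq_n/k\to\lambda\in(0,\infty)$, then $N/k\to\lambda$ in probability.*

Reading (3.3) in the other direction recovers this fact from the simplest case of the theorem.

PROPOSITION 5.1. *Theorem 3.1 for the uniform density on $[-\tfrac12,\tfrac12]$ at $z=0$ implies (L). The same is true when both statements are restricted to non-decreasing $k$.*

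*Proof.* Realize $N$ as the number of observations from this density that fall in $[-q_n/2,q_n/2]$. Fix $b>0$ and put $j=\min(n,\lceil bk\rceil)$. Then $j$ satisfies (3.1), and it is non-decreasing if $k$ is. Let $\hat g_n$ be the estimate (3.2) at $0$, formed with $j$ in place of $k$. For large $n$ we have $j=\lceil bk\rceil$ and $q_n>0$, so

$$\{N/k\ge b\}=\{N\ge j\}=\Big\{\hat g_n\ge\frac{j}{(n+1)q_n}\Big\}. \tag{5.1}$$

The last threshold tends to $b/\lambda$, and $\hat g_n\to1$ in probability by hypothesis. Hence $P\{N/k\ge b\}$ tends to $1$ if $b<\lambda$ and to $0$ if $b>\lambda$. This is (L). ∎

Every proof of the theorem thus yields a proof of (L). This is not a formal lower bound on the length of a proof, but it shows that Section 3 uses no probabilistic statement stronger than the theorem itself.

## REFERENCES

Biau, G., Chazal, F., Cohen-Steiner, D., Devroye, L. and Rodríguez, C. (2011). A weighted k-nearest neighbor density estimate for geometric inference. *Electron. J. Statist.* **5** 204–237.

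Biau, G. and Devroye, L. (2015). *Lectures on the Nearest Neighbor Method.* Springer, Cham.

Devroye, L. P. and Wagner, T. J. (1977). The strong uniform consistency of nearest neighbor density estimates. *Ann. Statist.* **5** 536–540.

Fix, E. and Hodges, J. L., Jr. (1951). Discriminatory analysis, nonparametric discrimination: consistency properties. Report No. 4, Project 21-49-004, USAF School of Aviation Medicine.

Henry, G., Muñoz, A. and Rodriguez, D. (2011). k-Nearest neighbor density estimation on Riemannian manifolds. arXiv:1106.4763.

Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.* **36** 1049–1051.

Moore, D. S. and Yackel, J. W. (1977). Consistency properties of nearest neighbor density function estimators. *Ann. Statist.* **5** 143–154.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* **27** 832–837.

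Singh, S. and Póczos, B. (2016). Analysis of k-nearest neighbor distances with application to entropy estimation. arXiv:1603.08578.
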